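# WHEN CAN ERM KEEP ITS SELF-SELECTED LABELS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A decision maker who observes outcomes only for accepted applicants will often retrain on every outcome collected so far, without reweighting. We ask when random exploration or a bonus for acceptance can make this practice sound. In the agnostic batch model of endogenous selection bias, the answer depends on two closure properties of the hypothesis class. For a finite class and $N$ examples, the best attainable regret is, up to the cost of one batch, $\Theta(\sqrt N)$ if the class is closed under intersections and unions, $\Theta(N^{2/3})$ if it is closed only under intersections, and $\Theta(N)$ otherwise. For VC classes, sublinear regret is attainable exactly when every finite restriction is closed under intersections. In particular, no schedule works for halfspaces. When both closure properties hold, a one-time bonus followed by ordinary retraining is proper and nearly optimal. Finally, over intersection-closed classes of polylogarithmic VC dimension, the optimal rate with exploration alone is $\widetilde\Theta(N^{4/5})$, which is polynomially worse than discarding the self-selected labels.

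## 1 INTRODUCTION

A lender's repayment records come from applicants approved by its earlier models. If it retrains on all of them, each region of the population is weighted by how often it was approved. Anonymous (2027) formalize this situation with $T$ batches of $n$ i.i.d. examples, in which only accepted examples reveal their labels. They show that empirical risk minimization (ERM) can incur linear regret, and they propose several repairs.

Both of their repairs with agnostic guarantees discard data. Random exploration trains only on the explored examples, and Capped Exploration ERM (CEERM) stops counting labels at a point once a cap is reached. Their experiments also include two methods that keep every label at equal weight: exploration-augmented ERM (EA-ERM) and positively regularized ERM (PRERM). One of these two has the lowest loss under selective feedback in seven of the eight reported settings, yet neither has a guarantee. We call methods of this kind *pooled ERM* and ask:

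*For which hypothesis classes can exploration or an acceptance bonus repair an ERM that trains on all of its own labels, and at what rate?*

For finite classes, exactly three rates occur. The table gives them with $N=nT$, omitting an additive $O(n)$.

| Closure of the acceptance regions | Typical rules | Best regret of pooled ERM |
|---|---|---|
| Intersections and unions (a *lattice*) | One score threshold per group | $\Theta(\sqrt N)$ |
| Intersections only | Minimum requirements on several scores | $\Theta(N^{2/3})$ |
| Not closed under intersections | Linear classifiers | $\Theta(N)$ |

**Main contributions.**

1. **Failures that survive exploration.** Without closure under intersections, the optimal classifier can generate data that refute it. No combination of exploration and bonuses then avoids linear regret (Theorem 1). Without closure under unions, $\Omega(N^{2/3})$ regret is unavoidable (Theorem 2).

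2. **Matching algorithms.** On intersection-closed classes, it suffices to explore first and then retrain (Theorem 4). On lattices of VC dimension $d$, a one-time bonus gives a proper learner with agnostic regret $O(n)+\widetilde O(\sqrt{dN})$ (Theorem 5). On these classes, this improves the $N^{2/3}$ guarantee of CEERM. The trichotomy follows (Theorem 6).

3. **A further cost for large classes.** Uniformly over intersection-closed classes, exploring first has regret $O(n)+\widetilde O(d^{1/5}N^{4/5})$. No exploration schedule improves the exponent $4/5$ (Theorem 3).

**Related work.** The feedback model is a stochastic, batched form of apple tasting (Helmbold et al., 2000). For $n=1$, importance weighting gives $\widetilde O(\sqrt T)$ regret for every finite class (Agarwal et al., 2014; Bechavod et al., 2019). Our lower bounds therefore measure the cost of the retraining rule.

The closest characterization is that of Slivkins et al. (2025), who determine when greedy regression succeeds in well-specified structured bandits. Jiang et al. (2021) show that greedy fitting of a generalized linear model can fail under one-sided feedback. In those settings, the failure comes from insufficient exploration. We allow exploration and make no assumption on the labels. Krishnamurthy et al. (2021) study regression-based bandit algorithms under misspecification. Feedback stability parallels performative stability (Perdomo et al., 2020), which Valdrighi et al. (2026) study under selective labels. Closure under intersections also appears in realizable learning from positive examples (Natarajan, 1987; Ben-David et al., 2026).

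Our potential argument adapts the analysis of fictitious play in games with identical interests (Monderer and Shapley, 1996). The one-time bonus combines optimistic initialization (Sutton and Barto, 2018) with positive pseudo-labels (Pacchiano et al., 2021).

## 2 MODEL

We use the protocol of Anonymous (2027). Examples $(x_j,y_j)\in\mathcal X\times\{0,1\}$ are drawn independently from $\mathcal D$ and arrive in $T\ge2$ batches of size $n$. We identify a classifier with the set that it accepts. False positives and false negatives cost $c_{\rm fp},c_{\rm fn}\in(0,1]$.

Define the *signed cost* $z(y)=c_{\rm fp}(1-y)-c_{\rm fn}y$, and write $z_j=z(y_j)$. The loss of $h$ on $(x,y)$ is $c_{\rm fn}y+z(y)h(x)$. Let
$$\mu(A)=\Pr[X\in A],\qquad \nu(A)=\mathbb E[z(Y)\mathbb 1_A(X)],\qquad r(h)=\nu(h)-\inf_{g\in\mathcal H}\nu(g).$$
Thus $r(h)$ is the excess risk of $h$. Let $L_t(h)$ be the loss of $h$ on batch $t$, and let $\mathcal L_T$ be the total loss of the learner's actions. Given an initial classifier $h_0\in\mathcal H$, the initialization-adjusted regret is
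$$\mathcal R_T=\mathcal L_T-L_1(h_0)-\min_{h\in\mathcal H}\sum_{t=2}^TL_t(h).$$

**Definition 1 (Pooled ERM).** A pooled ERM learner fixes exploration sizes $k_1,\dots,k_T\in\{0,\dots,n\}$ in advance and sets $h_1=h_0$. Before each round $t\ge2$, it uses the history to choose a bonus $\lambda_t\in[0,2]$ and a length $u_t\le n(t-1)$. It then selects
$$h_t\in\arg\min_{h\in\mathcal H}J_t(h),\qquad J_t(A)=\sum_{\substack{j\le n(t-1)\\ j\text{ accepted}}}z_j\mathbb 1_A(x_j)-\lambda_t\sum_{j\le u_t}\mathbb 1_A(x_j).$$
It keeps $h_{t-1}$ if that is a minimizer, and otherwise breaks ties using the history. In round $t$, it accepts the instances in $h_t$ and those in $k_t$ uniformly random positions.

EA-ERM is the case $\lambda_t=0$ with constant $k_t$. The classification-loss version of PRERM has $k_t=0$, $u_t=n(t-1)$ and a vanishing $\lambda_t$. The best guarantee available to pooled ERM is
$$V_{\mathcal H}(n,T)=\sup_{h_0\in\mathcal H}\ \inf_{\text{pooled ERM}}\ \sup_{\mathcal D}\ \mathbb E[\mathcal R_T].$$

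We assume $|\mathcal H|\ge2$ and the usual measurability conditions. Let $d$ be the VC dimension of $\mathcal H$, let $Q=\min\{\log(2|\mathcal H|),\,d\log(eN)\}$, and let $\beta_0$ be the mass of the region on which members of $\mathcal H$ disagree. A *finite restriction* of $\mathcal H$ is a family $\{h\cap S:h\in\mathcal H\}$ with $S$ finite.

## 3 FAILURE MODES OF POOLED ERM

Exploration reveals labels in rejected regions, but those labels are soon outnumbered by the ones the learner selects. This has three consequences. Proofs are in Appendix A.1.

### 3.1 Self-refuting optima

Anonymous (2027) call $h$ *feedback-stable* if it minimizes risk on the labels that it reveals. In our notation, this means $\nu(h)\le\nu(h\cap g)$ for every $g\in\mathcal H$. In an intersection-closed class, every optimal hypothesis is therefore feedback-stable. When a finite restriction is not intersection-closed, we construct a distribution whose optimum is not feedback-stable and which no bonus can stabilize.

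**Theorem 1 (Missing intersections).** *Suppose some finite restriction of $\mathcal H$ is not closed under intersections. There is $c>0$, depending on $\mathcal H$ and the costs, such that for all $n,T,h_0$, every pooled ERM learner has*
$$\sup_{\mathcal D}\mathbb E[\mathcal R_T]\ge cN-n.$$

This applies to halfspaces. On three collinear points, they can accept the first two or the last two, but not the middle point alone.

### 3.2 Premature commitment

If two profitable regions cannot be accepted together without an extra cost, the learner must compare them. Pooled ERM compares total observed profits, so the region accepted more often gains an advantage. The comparison effectively ends when costly exploration does.

**Theorem 2 (Missing unions).** *Suppose some finite restriction of $\mathcal H$ is not closed under unions. There is $c>0$, depending on $\mathcal H$ and the costs, such that $V_{\mathcal H}(n,T)\ge cN^{2/3}-n$ for all $n,T$.*

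### 3.3 Amplification of early errors

In a large class, data collected by slightly suboptimal hypotheses can make many worse hypotheses look attractive. Each of them must then be refuted separately.

**Theorem 3 (Error amplification).** *Fix the costs. For all sufficiently large $N$ and all $n\le N^{2/5}$, there are an intersection-closed class with $\log|\mathcal H|=O(\log^2N)$ and an $h_0\in\mathcal H$ such that every pooled ERM learner with $\lambda_t\equiv0$ has*
$$\sup_{\mathcal D}\mathbb E[\mathcal R_T]=\Omega(N^{4/5}).$$

On the same class, training only on explored examples gives $\widetilde O(N^{2/3})$ regret (Anonymous, 2027, Theorem 1).

## 4 ALGORITHMS

Both algorithms treat the first $m=nt_0$ examples specially, where $1\le t_0\le T$. Afterwards, they add the newly observed labels and call ERM once per round. When tuning $m$, we round up to a multiple of $n$ and cap at $N$. The guarantees hold for every distribution and every $h_0$, with a universal constant $C$. Proofs are in Appendix A.2.

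### 4.1 Exploring first

*Warm-started ERM* accepts all of the first $m$ examples. It uses no bonus and no further exploration.

**Theorem 4 (Intersection-closed classes).** *If every finite restriction of $\mathcal H$ is closed under intersections, warm-started ERM satisfies*
$$\mathbb E[\mathcal R_T]\le C\left(m+\min\Big\{\frac Nm,\,|\mathcal H|\Big\}\,N\sqrt{\frac Qm}\right).$$
*Taking $m=\min\{Q^{1/5}N^{4/5},\,Q^{1/3}(|\mathcal H|N)^{2/3}\}$ gives*
$$\mathbb E[\mathcal R_T]\le C\Big(n+\min\big\{Q^{1/5}N^{4/5},\ Q^{1/3}(|\mathcal H|N)^{2/3}\big\}\Big).$$

Deploying $g$ adds $n\nu(g\cap h)$ to the expected score of $h$. This quantity is symmetric in $g$ and $h$, so retraining is fictitious play in a game with identical interests. Closure under intersections makes the potential of this game a sum of nonnegative excess risks. The potential starts small, and we show that it grows at most quadratically.

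### 4.2 Proper learning with a one-time bonus

*Seeded ERM* never explores. It uses $\lambda_t=2$ and $u_t=\min\{n(t-1),m\}$. Equivalently, it adds each of the first $m$ instances to the training set with a fictitious positive label of weight $2/c_{\rm fn}$. It deploys a single member of $\mathcal H$ in every round.

**Theorem 5 (Lattices).** *Suppose $\mathcal H$ is closed under intersections and unions, and let $Q'=\min\{Q\log(2T),|\mathcal H|^2\}$. Seeded ERM with $m=\sqrt{NQ'}$ satisfies*
$$\mathbb E[\mathcal R_T]\le C\big(n\beta_0+\sqrt{NQ'}\big).$$

Closure under unions ensures that the learner drops part of a good hypothesis only after its observed cost has exhausted its bonus. Closure under intersections ensures that the learner spends little more than the bonus elsewhere.

### 4.3 The trichotomy

**Theorem 6 (Classification).** *Fix $\mathcal H$ and the costs.*

1. *If $\mathcal H$ is finite, then $V_{\mathcal H}(n,T)+n=\Theta(n+N^\alpha)$ uniformly in $n$ and $T$. Here $\alpha=1/2$ for lattices, $\alpha=2/3$ for other intersection-closed classes, and $\alpha=1$ for all remaining classes.*
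2. *If $d<\infty$ and $n$ is fixed, then $V_{\mathcal H}(n,T)=o(T)$ if and only if every finite restriction of $\mathcal H$ is closed under intersections.*

*Proof.* Part 2 follows from Theorems 1 and 4. For part 1, choose one point from each cell of the partition generated by $\mathcal H$. The resulting restriction has the same closure properties as $\mathcal H$. Theorems 1, 2, 4 and 5 and the bound $\mathcal R_T\le N$ then give everything except the lower bound for lattices.

For that bound, put all mass on a point where two hypotheses disagree, with $\mathbb E[z(Y)]=0$. Both actions have the same expected loss, so every learner has $\mathbb E[\mathcal R_T]=\frac12\mathbb E|\sum_{j=n+1}^Nz_j|=\Omega(\sqrt N)$. □

## 5 CONCLUSION

Whether ERM can keep its self-selected labels is decided by the closure properties of the class. Intersections make sublinear regret possible, and unions make the square-root rate possible.

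Our results concern exact minimization of the classification loss, with exploration sizes fixed in advance. They do not cover the cross-entropy surrogate used in the experiments of Anonymous (2027). We also leave open whether a bonus can improve the exponent $4/5$ on large intersection-closed classes.

## A PROOFS

Let $K=\sum_tk_t$ and $\overline R=n\sum_{t=2}^Tr(h_t)$. Each explored position changes the loss by at most one, and $h_t$ is independent of batch $t$. Bounding the hindsight comparator with Lemma 3 gives
$$\mathbb E[\overline R]-K\ \le\ \mathbb E[\mathcal R_T]\ \le\ \mathbb E[\overline R]+K+C\sqrt{NQ}.\tag{1}$$
We use throughout that $J_t$ and $\nu$ are additive over disjoint sets, and we omit braces around singletons. Lemmas 2 and 3 are stated in Appendix B.

### A.1 Proofs for Section 3

Fix a learner and put $U=n+\sup_{\mathcal D}\mathbb E[\mathcal R_T]$. Consider the distribution concentrated on a point that some hypothesis rejects, with label $0$. It shows that $U\ge\max\{n,c_{\rm fp}K\}$. By (1), under every distribution,
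$$n+K+\mathbb E[\overline R]\le CU,\tag{2}$$
where $C$ depends only on the costs.

All distributions below have finite support, and we identify hypotheses that agree on it. We specify them through $\mu$ and $\nu$. Any value $\nu(x)\in[-c_{\rm fn}\mu(x),c_{\rm fp}\mu(x)]$ is obtained by a suitable label probability.

*Proof of Theorem 1.* Work in a restriction to $S$ that is not intersection-closed. Among pairs $h,g$ whose intersection is missing, choose one minimizing $|h\setminus g|$. Both $h\setminus g$ and $g\setminus h$ are nonempty. No hypothesis $f$ satisfies $h\cap g\subseteq f\subsetneq h$, since $(f,g)$ would be a smaller such pair.

Take $\mu$ positive on $S$ with $\mu(g\setminus h)\ge1/2$, so that $\mu(g)\ge\mu(h)$. For small $\eta>0$, set
$$\nu(x)=\begin{cases}\eta,&x\in h\setminus g,\\-\eta|S|,&x\in h\cap g,\\ \eta|S|,&x\in S\setminus h.\end{cases}$$
Every hypothesis $f\ne h$ omits a point of $h\cap g$ or includes a point outside $h$. Hence $r(f)\ge\eta(|S|-|h\setminus g|)\ge\eta$. On the other hand, $\nu(h\setminus g)\ge\eta$.

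Let $W$ count the rounds with $h_t\ne h$. The learner's actions differ from those of $h$ on at most $K+nW$ examples. Therefore, for $t\ge2$,
$$\begin{aligned}J_t(h)-J_t(g)&\ge\sum_{j\le n(t-1)}z_j\mathbb 1_{h\setminus g}(x_j)+\lambda_t\sum_{j\le u_t}\big(g(x_j)-h(x_j)\big)-K-nW\\&\ge\eta n(t-1)-K-nW-\Xi.\end{aligned}$$
Here $\Xi$ is three times the largest deviation of a partial sum of either i.i.d. sequence from its mean. Doob's inequality gives $\mathbb E[\Xi]\le C\sqrt N$.

If $W\le T-2$, the last round with $h_t=h$ has $t\ge T-W\ge2$ and $J_t(h)\le J_t(g)$. Thus
$$\eta n(T-W-1)\le K+nW+\Xi,$$
and this is trivial if $W>T-2$. Since $\overline R\ge\eta n(W-1)$, taking expectations and using (2) gives $N\le C(U+\sqrt N)$. As $U\ge1$, it follows that $U\ge cN$. □

The next lemma is used for both remaining lower bounds. Call an example *forced* if it is explored or belongs to round 1. Let $\tau\ge1$ be the largest $t\le T$ for which at least half of the first $nt$ examples are forced. This number is deterministic, and $n\tau\le2(K+n)$.

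**Lemma 1 (Lock-in).** *Let $P$ have $p\ge2$ points. Suppose the restriction of $\mathcal H$ to $P$ contains every $P\setminus x$ but not $P$, and $h_0\cap P=P\setminus b$ for some $b\in P$. There is $c>0$, depending only on $p$ and the costs, such that if $n\tau\le cN$, then some distribution has $\mathbb E[\overline R]\ge cN/\sqrt{n\tau}$.*

*Proof.* Let $L=4+12\log(8p)/c_{\rm fn}$, and let $M_0$ be a sufficiently large constant. Put $t_0=\max\{\tau,\lceil M_0/n\rceil\}$ and $M=nt_0$. For small $c$, we have $M_0\le M\le2M_0n\tau\le N/2$.

Set $\gamma=c_{\rm fn}/(6\sqrt M)$. Give $b$ mass $1/(2\sqrt M)$ and label $1$, so that $\nu(b)=-3\gamma$. The other points $a\in P$ share the remaining mass equally and have $\nu(a)=-2\gamma$. Then $r(P\setminus b)=\gamma$.

*The first $t_0$ rounds.* Let $\mathcal E$ be the event that, in these rounds, $b$ occurs at most $\sqrt M$ times and the accepted occurrences of each $a\ne b$ have total signed cost at most $-L\sqrt M$. We claim that $\Pr[\mathcal E]$ is at least a positive constant.

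Suppose first that $t_0=\tau$, and condition on the explored positions. Every forced occurrence of a point $a\ne b$ is accepted. The forced examples thus contribute a sum of between $M/2$ and $M$ bounded i.i.d. vectors $(z_j\mathbb 1\{x_j=a\})_{a\ne b}$. These vectors have nonpositive mean, and their covariance tends to a positive multiple of the identity as $M\to\infty$. By the central limit theorem, for any constant $C_0$, all coordinates of the sum are at most $-(L+C_0)\sqrt M$ with probability at least some $q>0$.

Given the forced examples, the contributions of the other examples are supermartingales with bounded increments. By Azuma's inequality, for a suitable $C_0$, they are all at most $C_0\sqrt M$ with probability at least $1/2$. By Chebyshev's inequality, $b$ occurs more than $\sqrt M$ times with probability at most $2/\sqrt M\le q/4$. Hence $\Pr[\mathcal E]\ge q/4$.

If $t_0>\tau$, then $M\le2M_0$. With constant probability, the first $M$ examples cycle through $P\setminus b$ and all have label $1$. The learner then keeps $h_0$, and $\mathcal E$ holds because $c_{\rm fn}\lfloor M/(p-1)\rfloor\ge L\sqrt M$.

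*The later rounds.* Let $e_j$ indicate that example $j$ is explored. Given $e_j$, the variable $z_j(\mathbb 1\{x_j=a\}-e_j\mathbb 1\{x_j=b\})$ has mean $-2\gamma+3\gamma e_j$. Apply Lemma 2 to these variables for $j>M$, with $\theta=\gamma/2$ and $y=(L-4)\sqrt M$. Its conclusion fails with probability at most $1/(4p)$ for each $a$.

By the gambler's ruin formula, $b$ ever outnumbers $a$ among the later examples with probability at most $\mu(b)/\mu(a)\le1/(4p)$. With probability at least $1/2$, independently of $\mathcal E$, none of these failures occurs.

On this event and $\mathcal E$, suppose that $P\setminus b$ was deployed in rounds $t_0+1,\dots,t-1$. These rounds contain $i=n(t-1)-M$ examples, of which at most $(M+i)/2$ are explored. The early labels at $b$ favor $b$ over $a$ by at most $\sqrt M$, and the bonus does so by at most $2\sqrt M$. Hence
$$J_t(a)-J_t(b)\le(3-L)\sqrt M-2\gamma i+\tfrac32\gamma(M+i)+\tfrac12\gamma i+y=-\sqrt M+\tfrac32\gamma M<0.$$
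Since $J_t(b)\le0$, the set $P\setminus b$ is the unique minimizer of $J_t$ among proper subsets of $P$. By induction it is deployed until the end, and $\overline R\ge\gamma N/2$. □

*Proof of Theorem 2.* Work in a finite restriction that contains $f_1$ and $f_2$ but not $A=f_1\cup f_2$. By Theorem 1, we may assume that this restriction is intersection-closed. We show that $U\ge cN^{2/3}$ for a suitable $h_0$.

*Case 1: no hypothesis contains $A$.* Take a minimal $P\subseteq A$ contained in no hypothesis. It has at least two points and satisfies the assumptions of Lemma 1 for a suitable $h_0$. By (2), $n\tau\le CU$. The lemma then gives either $U\ge cN$ or $U\ge cN/\sqrt U$, and both imply the claim.

*Case 2: some hypothesis contains $A$.* The intersection of all such hypotheses is a hypothesis, so it contains a point $o\notin A$. Take a minimal $P\subseteq A$ such that every hypothesis containing $P$ contains $o$. Since $f_1$ and $f_2$ omit $o$, we have $|P|\ge2$. The restriction to $P\cup o$ contains $P\cup o$ and every $P\setminus x$ with $x\in P$, but not $P$.

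Give each point of $P\cup o$ mass $\pi=1/(|P|+1)$, and let $\gamma=\pi\min\{c_{\rm fp},c_{\rm fn}\}/3$. Give $o$ label $0$, so that $\nu(o)\ge3\gamma$. Fix $b\in P$ and define $\mathcal D_\pm$ by
$$\nu(b)=-\gamma\pm\Delta,\qquad\nu(a)=-\gamma\quad(a\in P\setminus b),\qquad\Delta=\kappa N^{-1/3}.$$
Let $M=\lceil N^{2/3}\rceil$. By Pinsker's inequality, we can choose the constant $\kappa\le\gamma/2$ so that the two laws of $M$ independent labels at $b$ are within total variation distance $1/4$.

Suppose $U\le\varepsilon N^{2/3}$ for a small constant $\varepsilon$. Since $U\ge1$, this forces $N$ to be large.

Under $\mathcal D_+$, every hypothesis other than $P\setminus b$ has excess risk at least $\Delta$, and those containing $o$ have excess risk at least $\gamma$. Two facts follow from (2). First, with probability at least $1-C\varepsilon$, the set $P\setminus b$ is deployed in some round $t>\lceil T/2\rceil$. Second, the total number $O$ of labels observed at $o$ has $\mathbb E[O]\le CU$.

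When $P\setminus b$ is deployed, comparison with $P\cup o$ gives $J_t(b)+J_t(o)\ge0$. The observed signed cost at $b$ is then at least $-O$. Each label at $b$ has mean signed cost at most $-\gamma/2$. The number of labels observed at $b$ before round $t$ is therefore at most $2(O+\Xi)/\gamma$, where $\Xi$ is the maximal deviation of their cumulative cost from its conditional mean. Again $\mathbb E[\Xi]\le C\sqrt N$. By Markov's inequality, with probability at least $3/4$, fewer than $M$ labels at $b$ are observed in the first $\lceil T/2\rceil$ rounds.

Generate the observed labels at $b$ from an independent list. The preceding event depends only on the first $M$ entries and on randomness common to $\mathcal D_+$ and $\mathcal D_-$. It thus has probability at least $1/2$ under $\mathcal D_-$. With probability at least $3/4$, the point $b$ occurs at least $\pi N/3$ times in those rounds. The expected number of its rejected occurrences is therefore at least $\pi N/16$, which gives $n\,\mathbb E|\{t:b\notin h_t\}|\ge N/16$.

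Under $\mathcal D_-$, every hypothesis omitting $b$ has excess risk at least $\Delta$. Hence $\mathbb E[\overline R]\ge\Delta(N/16-n)$, which contradicts (2) for small $\varepsilon$. □

*Proof of Theorem 3.* All constants in this proof depend only on the costs.

*The class.* Choose $s$ so that $k=2^{s-1}\in[N^{1/5},2N^{1/5})$. Let $G=\mathbb F_2^s$, and let $I$ consist of the $k$ vectors whose first coordinate is $1$. Any three distinct members of $I$ are linearly independent. The hyperplanes $G_v=\{x:\langle v,x\rangle=0\}$, $v\in I$, are therefore three-wise independent events of probability $1/2$ under the uniform law on $G$.

The domain consists of $G$, points $b_v$ for $v\in I$, and one dummy point. The class consists of the sets $h_v=G_v\cup b_v$ and all linear subspaces contained in some $G_v\cap G_{v'}$ with $v\ne v'$. It is intersection-closed and has at most $k+2^{s^2}$ members. Let $h_0$ be any $h_v$.

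Suppose $U\le\varepsilon N^{4/5}$ for a small constant $\varepsilon$. Let $t_0\ge0$ be the largest $t\le T$ such that at least $nt/32$ of the first $nt$ examples are explored, and put $M=nt_0$. By (2), $M,K\le N^{4/5}$. Set $\xi=10^{-4}c_{\rm fp}$ and $\rho=\xi N^{-1/5}$.

If $M\le4/\rho^2$, then $n\tau\le\max\{M,2n\}=O(N^{2/5})$. Lemma 1 with $P=\{b_v,b_{v'}\}$, where $h_0=h_v$, gives $\mathbb E[\overline R]=\Omega(N^{4/5})$ and contradicts (2). We may therefore assume that
$$\gamma:=M^{-1/2}\in[N^{-2/5},\rho/2].$$
In particular, $n\le M$ and $\sqrt M\ge N^{1/5}$.

*The distribution.* Fix $I_0\subset I$ of size $32$.

- Spread mass $\gamma/c_{\rm fn}$ uniformly over $G$ with label $1$, so that $\nu(G)=-\gamma$.
- For $v\in I_0$, let $\mu(b_v)=1/64$ and $\nu(b_v)=\gamma$.
- For $v\notin I_0$, give $b_v$ mass $\rho/c_{\rm fp}$ and label $0$, so that $\nu(b_v)=\rho$.

The dummy point takes the remaining mass.

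*The first $t_0$ rounds.* For every sufficiently large constant $L$, the following hold together with constant probability:
$$J_{t_0+1}(b_v)\in[-2L\sqrt M,-L\sqrt M]\quad(v\in I_0),$$
$$J_{t_0+1}(b_v)\le2\rho M\quad(v\notin I_0),\qquad J_{t_0+1}(G)\ge-2\sqrt M.$$
The second line fails with probability $o(1)$, by Chernoff bounds on the numbers of occurrences. For the first line, argue as in Lemma 1. At least $M/32$ examples are explored. By the central limit theorem, with constant probability they contribute an amount in $[-\frac74L\sqrt M,-\frac54L\sqrt M]$ to each of the 32 coordinates. Given these examples, the others have drift between $0$ and $\gamma M=\sqrt M$. By Azuma's inequality, with probability at least $1/2$ they contribute at most $L\sqrt M/4$ in absolute value to every coordinate.

*The later scores.* Fix a round $t>t_0$, and suppose no subspace has been deployed since round $t_0$. Among the $i=n(t-1)-M$ later examples, let $e$ be the number explored. Let $n_v$ be the number that were unexplored and arrived while $h_v$ was deployed. Put $w=i-e=\sum_vn_v$. The conditional means of the later contributions to $J_t(G_v)$, $J_t(G_v\cap G_{v'})$ and $J_t(b_v)$ sum, respectively, to
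$$-\gamma\Big(\frac e2+\frac{w+n_v}4\Big),\qquad-\gamma\Big(\frac e4+\frac{w+n_v+n_{v'}}8\Big),\qquad\nu(b_v)(e+n_v).$$

Apply Lemma 2 to each of these processes with $y=C_1\sqrt M$.

- For subsets of $G$, take $\theta=\xi$. Each second moment is at most $\gamma$.
- For $b_v$ with $v\in I_0$, take $\theta=\xi\gamma$.
- For the other $b_v$, take $\theta=1/2$. Each second moment is at most the mean.

For a large $C_1$, independent of $L$, all conclusions hold with conditional probability at least $1/2$. Put $\Xi=\xi\gamma i+(C_1+2)\sqrt M$, and shift all scores by writing $\widetilde J=J_t+\gamma(e/2+w/4)$. Then
$$\widetilde J(h_v)\ge\tfrac34\gamma n_v-2L\sqrt M-2\Xi\qquad(v\in I),\tag{3}$$
$$\widetilde J(h_v)\le\gamma(e+n_v)-L\sqrt M+2\Xi\qquad(v\in I_0),\tag{4}$$
$$\widetilde J(h_v)\le2\rho(M+e+n_v)+2\Xi\qquad(v\notin I_0),\tag{5}$$
$$\widetilde J(F)\ge\tfrac18\gamma i-\tfrac14\gamma\max_vn_v-\Xi\qquad(F\in\mathcal H\text{ a subspace}).\tag{6}$$
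For (6), note that $J_t$ is nonpositive on $G$, so $J_t(F)\ge J_t(G_v\cap G_{v'})$ whenever $F\subseteq G_v\cap G_{v'}$.

*No subspace is selected.* We have $e\le(M+i)/32$, and some $v\in I_0$ has $n_v\le i/32$. By (4),
$$\min_v\widetilde J(h_v)\le\gamma i/16-(L-1)\sqrt M+2\Xi.\tag{7}$$
Compare (3) with (7) in the most recent round in which $h_v$ was selected. Since $i$ and $\Xi$ are nondecreasing, every $v$ satisfies
$$\tfrac34\gamma(n_v-n)\le\gamma i/16+(L+1)\sqrt M+4\Xi.$$
Substitute this in (6) and use $\gamma n\le\sqrt M$. The right side of (6) exceeds that of (7) by at least
$$\gamma i/24+(2L/3-2)\sqrt M-5\Xi,$$
which is positive for large $L$. By induction, only the sets $h_v$ are deployed after round $t_0$.

*Most rounds are costly.* Some $v\notin I_0$ always has $n_v\le N/(k-32)\le2N^{4/5}$. By (5), the minimum score is at most $8\rho N^{4/5}+2\Xi\le8\xi\gamma N+2\Xi$. Comparing this with (3) at the last selection of each $h_v$ shows that the final counts satisfy $n_v\le16\xi N+O(M)$.

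The rounds deploying indices in $I_0$ therefore contain at most $512\xi N+O(N^{4/5})$ examples. At least $N/2$ examples arrive while some $h_v$ with $v\notin I_0$ is deployed, and such a hypothesis has $r(h_v)\ge\rho-\gamma/2\ge\rho/2$. Thus $\mathbb E[\overline R]=\Omega(N^{4/5})$, contradicting (2) for small $\varepsilon$. We conclude that $U=\Omega(N^{4/5})$, and $n\le N^{2/5}$ completes the proof. □

### A.2 Proofs for Section 4

Here we number rounds from the end of the initial phase. We write $g_s=h_{t_0+s}$ and abbreviate $J_{t_0+s}$ to $J_s$. Let
$$\mathcal A=\{f\setminus g:f,g\in\mathcal H\cup\{\emptyset,\mathcal X\}\}.$$

*Proof of Theorem 4.* Closing $\mathcal H$ under finite intersections changes none of its finite restrictions. It therefore preserves $d$, the minimum of each $J_s$, and the hindsight comparator, and it leaves a finite class unchanged. So assume that $\mathcal H$ is intersection-closed. For convenience, continue the run until $s=T$.

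Define
$$M_s(A)=J_s(A)-n\Big(t_0\nu(A)+\sum_{q<s}\nu(g_q\cap A)\Big),\qquad\varepsilon_s=\frac1n\max_{q\le s}\sup_{A\in\mathcal A}|M_q(A)|.$$
By Lemma 3, $\mathbb E[\varepsilon_s]\le C\sqrt{Q(t_0+s)/n}$. Up to a term independent of $h$ and an error of at most $\varepsilon_s$, the score $J_s(h)/n$ equals
$$\phi_s(h)=t_0r(h)+\sum_{q<s}r(g_q\cap h).$$
Put $a_s=\phi_s(g_s)$ and $D_s=\sum_{q\le s}r(g_q)$. Our potential is
$$\Phi_s=\sum_{q\le s}a_q=t_0D_s+\sum_{q<q'\le s}r(g_q\cap g_{q'}).$$
All terms are nonnegative by closure under intersections, so $t_0D_s\le\Phi_s$. We bound its increments in two ways.

First, every label observed in round $s$ lies in $g_s$. Hence
$$J_{s+1}(g_{s+1})-J_{s+1}(\mathcal X)\le J_{s+1}(g_s)-J_{s+1}(\mathcal X)=J_s(g_s)-J_s(\mathcal X).$$
Iterating gives $J_s(g_s)-J_s(\mathcal X)\le J_1(h)-J_1(\mathcal X)$ for every $h\in\mathcal H$. Substitute the definition of $M_s$ and let $r(h)\to0$. This yields
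$$a_s\le D_{s-1}+4\varepsilon_s\le\Phi_{s-1}/t_0+4\varepsilon_s.\tag{8}$$
Consequently, $\Phi_{t_0}\le(1+1/t_0)^{t_0}\cdot4t_0\varepsilon_{t_0}\le12t_0\varepsilon_{t_0}$.

Second, $g_{s+1}$ scores no worse than the average of $g_1,\dots,g_s$. Therefore
$$a_{s+1}\le\frac1s\Big((t_0+1)D_s+2\sum_{q<q'\le s}r(g_q\cap g_{q'})\Big)+2\varepsilon_{s+1}\le\frac{2\Phi_s}s+2\varepsilon_{s+1}.\tag{9}$$
It follows that
$$\frac{\Phi_{s+1}}{(s+1)(s+2)}\le\frac{\Phi_s}{s(s+1)}+\frac{2\varepsilon_{s+1}}{(s+1)^2}.$$

Let
$$\Gamma=\frac{\varepsilon_{t_0}}{t_0}+\sum_{s=t_0+1}^T\frac{\varepsilon_s}{s^2}+\frac{\varepsilon_T}T,\qquad\text{so that}\qquad\mathbb E[\Gamma]\le C\sqrt{Q/m}.$$
Summing from $t_0$ gives $\Phi_s\le Cs^2\Gamma$ for $t_0\le s\le T$. In particular, $D_T\le CT^2\Gamma/t_0$.

Using (8) for $s\le t_0$ and (9) afterwards, we also obtain $a_s\le CT\Gamma$ for all $s\le T$. Suppose $h$ is selected $p$ times, the last time in round $s$. Then $a_s\ge(t_0+p-1)r(h)\ge p\,r(h)$. Summing over $h$ gives $D_T\le C|\mathcal H|T\Gamma$.

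Finally, $K=m$ and $\overline R\le m+nD_T$. The first claim follows from (1), and the second follows by substitution. If the tuned $m$ exceeds $N$, use $\mathcal R_T\le N$. □

*Proof of Theorem 5.* The first $t_0$ rounds contribute at most $m\beta_0$ to $\overline R$. This settles the case $t_0=T$, so assume $T'=T-t_0\ge1$.

Let $\sigma(A)$ count the first $m$ instances that lie in $A$. Write $J_s=B+P_s$, where $P_s(A)$ is the signed cost observed in $A$ during the later rounds $1,\dots,s-1$. Each of the first $m$ instances contributes a weight in $[-3,-1]$ to $B$, so $-3\sigma\le B\le-\sigma$. For any $f\in\mathcal H$, comparing $g_s$ with $g_s\cup f$ and with $g_s\cap f$ gives
$$P_s(f\setminus g_s)\ge\sigma(f\setminus g_s),\qquad P_s(g_s\setminus f)\le3\sigma(g_s\setminus f).\tag{10}$$

Fix $h\in\mathcal H$. Put $f_0=h$, $f_s=f_{s-1}\cap g_s$ and $f=f_{T'}$. Thus $f$ is the part of $h$ that is never rejected after the initial phase, and
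$$\nu(g_s)-\nu(h)=-\nu(h\setminus f)+\nu(g_s\setminus f).\tag{11}$$

*Step 1: the rejected part of $h$.* We show that $\mathbb E[-\nu(h\setminus f)]\le CQ'/m$. The sets $A_s=f_s\setminus g_{s+1}$, $0\le s<T'$, partition $h\setminus f$. Any union of consecutive ones lies in $\mathcal A$. Every example in $A_s$ is accepted in rounds $1,\dots,s$, and (10) gives
$$P_{s+1}(A_s)\ge\sigma(A_s).\tag{12}$$

First let $A$ be the union of the $A_s$ with $s\le t_0/4$. Summing (12) shows that $\sigma(A)$ is at most the number of instances in $A$ among the first $\lfloor m/4\rfloor$ later examples. Apply Lemma 3 to both counts with $\theta=1/4$. This gives $(\frac34-\frac5{16})m\,\mathbb E[\mu(A)]\le CQ$, and hence $\mathbb E[-\nu(A)]\le CQ/m$.

Split the remaining indices into $O(\log(2T))$ blocks of the form $L\le s<\min\{2L,T'\}$, with $L>t_0/4$. For one block, let $M(A)$ be the centered sum of Lemma 3 over the later rounds $q\le\min\{2L,T'\}$, using the region $f_q$ in round $q$. The set $A_s$ lies in $f_q$ for $q\le s$ and is disjoint from $f_q$ for $q>s$. Thus $M(A_s)=P_{s+1}(A_s)-ns\,\nu(A_s)$. By (12) and summation by parts,
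$$-\sum_s\nu(A_s)\le\sum_s\frac{M(A_s)-\sigma(A_s)}{ns}\le\frac1{nL}\sup_{A\in\mathcal A}\big(M(A)-\sigma(A)\big).$$
Lemma 3, with $\theta=t_0/(4L)$ and $\theta=1/2$ respectively, gives
$$\mathbb E\sup_A\Big(M(A)-\frac{m\mu(A)}2\Big)\le\frac{CQnL}m,\qquad\mathbb E\sup_A\Big(\frac{m\mu(A)}2-\sigma(A)\Big)\le CQ.$$
Each block therefore contributes at most $CQ/m$ in expectation, for a total of $CQ\log(2T)/m$.

For finite $\mathcal H$ there is a second bound. Fix $A\in\mathcal A$ with $\nu(A)=-\Delta<0$, and let $\theta=\Delta/\mu(A)\le1$. Then
$$\mathbb E\big[e^{\theta z(Y)\mathbb 1_A(X)}\big]\le1-\theta\Delta+\theta^2\mu(A)=1.$$
By (12), $A$ can equal some $A_s$ only if a partial sum of $z_j\mathbb 1_A(x_j)$, $j>m$, reaches $\sigma(A)$. By Ville's inequality, this has probability at most $\mathbb E[e^{-\theta\sigma(A)}]\le e^{-m\Delta/2}$. Since $\Delta e^{-m\Delta/2}\le1/m$, summing over $\mathcal A$ gives $\mathbb E[-\nu(h\setminus f)]\le C|\mathcal H|^2/m$.

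*Step 2: the cost outside $f$.* Put $W_s=f\cup g_s\cup\dots\cup g_{T'}\in\mathcal H$ and $W_{T'+1}=f$. Let
$$E_s=W_s\setminus W_{s+1}=g_s\setminus W_{s+1}.$$
This is the set of points outside $f$ that are accepted for the last time in round $s$. The sets $E_s$ are disjoint and lie in the disagreement region. Let $N_s$ count the instances of round $s$ in $E_s$. By (10),
$$P_{T'+1}(\mathcal X\setminus f)=\sum_sP_{s+1}(E_s)\le\sum_s\big(3\sigma(E_s)+N_s\big).$$
The terms $3\sigma(E_s)$ have total expectation at most $3m\beta_0$.

To bound $\sum_sN_s$, group the rounds into at most $N/m$ blocks of at most $t_0$ consecutive rounds. The union $A$ of the sets $E_s$ in a block belongs to $\mathcal A$. By Lemma 3 with $\theta=1$, the expected number of that block's instances in $A$ is at most $2m\,\mathbb E[\mu(A)]+CQ$. Hence $\mathbb E\sum_sN_s\le2m\beta_0+CQN/m$.

Applying Lemma 3 once more, with the regions $g_s$, gives
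$$\mathbb E\Big[n\sum_s\nu(g_s\setminus f)\Big]\le5m\beta_0+\frac{CQN}m+C\sqrt{NQ}.$$

Combine the two steps through (11), let $r(h)\to0$, and apply (1) with $K=0$. Since $Q\le Q'$,
$$\mathbb E[\mathcal R_T]\le C\Big(m\beta_0+\frac{NQ'}m+\sqrt{NQ'}\Big).$$
The stated choice of $m$ completes the proof. □

## B BACKGROUND TECHNICAL LEMMAS

Ville's inequality states that a nonnegative supermartingale starting at $1$ ever reaches $a>0$ with probability at most $1/a$. Both lemmas below are standard consequences. The covering argument in Lemma 3 follows the one used for Lemma 1 of Anonymous (2027).

**Lemma 2 (Martingale deviations).** *Let $w_j\in[-1,1]$ be adapted, and let $\mathbb E_{j-1}$ denote expectation given the past. For $\theta\in(0,1]$ and $y>0$, with probability at least $1-2e^{-\theta y}$,*
$$\Big|\sum_{j\le i}(w_j-\mathbb E_{j-1}w_j)\Big|\le\theta\sum_{j\le i}\mathbb E_{j-1}w_j^2+y\qquad\text{for all }i.$$

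*Proof.* Since $e^x\le1+x+x^2$ for $|x|\le1$, the two processes
$$\exp\Big(\pm\theta\sum_{j\le i}(w_j-\mathbb E_{j-1}w_j)-\theta^2\sum_{j\le i}\mathbb E_{j-1}w_j^2\Big)$$
are supermartingales. Apply Ville's inequality to each. □

**Lemma 3 (Uniform deviations).** *Take $k\le2N$ consecutive examples, and regions $F_j$ determined before example $j$ is drawn. Let*
$$M_i(A)=\sum_{j\le i}\big(z_j\mathbb 1_{F_j\cap A}(x_j)-\nu(F_j\cap A)\big).$$
*For every $\theta\in(0,1]$,*
$$\mathbb E\sup_{A\in\mathcal A}\Big(\max_{i\le k}|M_i(A)|-\theta k\mu(A)\Big)\le\frac{CQ}\theta.$$
*Consequently, $\mathbb E\sup_{A\in\mathcal A}\max_{i\le k}|M_i(A)|\le C\sqrt{kQ}$. Both bounds also hold with $z_j$ replaced by $1$ and $\nu$ by $\mu$.*

*Proof.* For a finite family $\mathcal A_0$, Lemma 2, a union bound and integration of the tail give the bound $C\log(2|\mathcal A_0|)/\theta$. This handles $Q=\log(2|\mathcal H|)$.

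For $Q=d\log(eN)$, we use two facts about a family of VC dimension $v\ge1$.

- It has an $L_1(\mu)$ cover of radius $\delta\le1$ and size at most $(C/\delta)^v$ (Haussler, 1995).
- With probability at least $1-e^{-y}$, each of its sets $A$ contains at most $2k\mu(A)+C(v\log(ek)+y)$ of $k$ i.i.d. points (Anthony and Shawe-Taylor, 1993).

The family $\mathcal A$ and the family of its symmetric differences have VC dimension $O(d)$. Take a cover $\mathcal A_0\subseteq\mathcal A$ of radius $1/N$, with $\log|\mathcal A_0|\le CQ$. Replacing $A$ by its nearest member $A_0$ changes the expression inside the supremum by at most $4$ plus the number of sample points in $A\triangle A_0$. By the second fact, the expected supremum of this number is at most $CQ$. This proves the first bound.

For the second bound, take $\theta=\sqrt{Q/k}$ if $k\ge Q$, and otherwise use $|M_i(A)|\le2k$. □
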